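# How Much Can Momentum Help Beyond Quadratics? A Sharp Sample Complexity Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic objective with persistent gradient noise, no tuning of Stochastic Heavy Ball (SHB) or Nesterov's Accelerated Stochastic Gradient (ASG) improves the order of SGD's sample complexity. We ask how far the objective may deviate from a quadratic before this stops being true. Suppose the Hessian stays between $A$ and $(1+\delta)A$, where $A$ has condition number $\kappa$. We show that the largest speed-up of optimally tuned momentum over optimally tuned constant-stepsize SGD is $\tilde\Theta(1+\delta^2\kappa)$. The negative result therefore survives up to $\delta\approx\kappa^{-1/2}$ and no further. On one three-dimensional piecewise quadratic, SHB and ASG beat SGD by a factor of order $\kappa$ at every small accuracy. Over smooth strongly convex functions with condition number $Q$, the largest speed-up is $\tilde\Theta(Q^2)$.

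## 1 Introduction

With exact gradients, the methods of Polyak (1964) and Nesterov (1983) minimize a quadratic with condition number $\kappa$ about $\sqrt\kappa$ times faster than gradient descent. With noisy gradients, a constant-parameter method must also keep its stationary error below the target $\epsilon$. The natural measure of performance is then the sample complexity: the number of iterations after which the mean squared error stays below $\epsilon$. All stepsizes and momentum parameters in this paper are constant.

Positive results for the stochastic versions, SHB and ASG, mainly concern quadratics with large mini-batches, where the deterministic gain can be recovered (Bollapragada et al., 2022; Dang et al., 2024).

When noise dominates, the known comparisons are negative. Kidambi et al. (2018) give least squares instances on which momentum does not help. Ganesh et al. (2021) show that, with persistent noise and small $\epsilon$, it helps on *no* quadratic, for any stepsize and any momentum parameter in $[0,1]$. Mohammadi et al. (2022) prove related trade-offs between settling time and variance. For non-quadratic objectives, Yuan et al. (2016), Wang et al. (2024) and Lee et al. (2026) show that momentum methods behave like SGD with a rescaled stepsize, provided the momentum parameter is not too close to 1.

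**Research Gap:** The result of Ganesh et al. compares the methods on each individual problem and covers every tuning, but it needs an exactly quadratic objective. The results for general objectives do not cover every tuning. Worst-case bounds over a function class do not decide the matter, since they allow momentum to be much better on particular members of the class. To our knowledge, it has not been asked whether the problem-by-problem conclusion is stable under perturbation of the quadratic.

**Key Contribution:** We determine the largest speed-up, up to a logarithm, for every size of perturbation. If $A\preceq\nabla^2f\preceq(1+\delta)A$, no tuning gains more than $\tilde O(1+\delta^2\kappa)$ (Theorem 2.1). Problems in at most five dimensions, with additive Gaussian noise, attain this bound (Theorems 2.2 and 2.3). The gain can far exceed the deterministic $\sqrt\kappa$, and it has a different source. In our examples, noise in the steep directions biases SGD along a flat direction. Momentum makes the steep coordinates oscillate, and the force that causes the bias cancels over each period.

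## 2 Main Results

Let $f:\mathbb R^d\to\mathbb R$ be differentiable with minimizer $x^*$. We study the update of Ganesh et al. with a general gradient:

$$x_{n+1}=x_n+\alpha\big(-\nabla f(\hat x_n)+M_{n+1}\big)+\eta(x_n-x_{n-1}),\qquad \hat x_n=x_n+\eta\beta(x_n-x_{n-1}).\tag{1}$$

Here $x_{-1}=x_0$, $\alpha>0$ and $\beta,\eta\in[0,1]$. The choices $\eta=0$, $\beta=0$ and $\beta=1$ give SGD, SHB and ASG, respectively. We write $|\cdot|$ for the Euclidean norm, $|x|_W^2=x^TWx$, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1** (Deviation from a quadratic). There is a symmetric positive definite $A$, with condition number at most $\kappa$, such that $f-\frac12|x|_A^2$ and $\frac{1+\delta}2|x|_A^2-f$ are convex.

For twice differentiable $f$, this means $A\preceq\nabla^2f\preceq(1+\delta)A$. Quadratics have $\delta=0$. A general smooth strongly convex function with condition number $Q$ satisfies the assumption with $\kappa=1$ and $\delta=Q-1$. Put $\mu=\lambda_{\min}(A)$ and $L=(1+\delta)\lambda_{\max}(A)$.

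**Assumption 2** (Noise). $(M_n)$ is a martingale difference sequence for a filtration $(\mathcal F_n)$, with $\mathbb E[M_{n+1}M_{n+1}^T\mid\mathcal F_n]=\Sigma$ for a fixed matrix $\Sigma$, and $K:=\operatorname{tr}\Sigma>0$.

**Definition 1** (Sample complexity). Fix $R,\epsilon>0$. Let $N(\alpha,\beta,\eta)$ be the least $n_0$ such that $\mathbb E|x_n-x^*|^2\le\epsilon$ for all $n\ge n_0$ and all starting points with $|x_0-x^*|\le R$. It is $\infty$ if there is no such $n_0$. Let

$$N_{\rm SGD}=\min_\alpha N(\alpha,0,0),\qquad N_{\rm mom}=\min_{\alpha,\beta,\eta}N(\alpha,\beta,\eta).$$

The *speed-up* is $N_{\rm SGD}/N_{\rm mom}$.

Both methods are tuned to the problem at hand, and the speed-up is at least 1. We write $\Lambda=\log(R^2/\epsilon)$. The symbols $\tilde O$ and $\tilde\Theta$ hide a factor of $\Lambda$.

**Assumption 3** (Small $\epsilon$). $\epsilon\le\min\{K/(48L^2),\,R^2/(4\kappa)\}$.

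**Theorem 2.1** (Upper bound on the speed-up). *Under Assumptions 1–3, in every dimension,*

$$N_{\rm SGD}\le C\,(1+\delta^2\kappa)\,\Lambda\,N_{\rm mom}.$$

**Remark 1.** For $\delta=0$ this is the conclusion of Ganesh et al. for quadratics. The theorem extends it to all $\delta=O(\kappa^{-1/2})$, again for every tuning.

The next two results show that the bound is attained. Both use the parameters in Table 1.

| Method | $\beta$ | $\eta$ | $\alpha$ |
|---|---|---|---|
| SHB | $0$ | $(1-\omega\sqrt\alpha)^2$ | $(c_*\omega\epsilon)^2$ |
| ASG | $1$ | $(1-\omega\sqrt\alpha)^2$ | $(c_*\omega\epsilon)^2$ |

*Table 1: Parameters for Theorems 2.2 and 2.3. Here $c_*$ is a small absolute constant. Every $\beta\in[0,1]$ works equally well.*

**Theorem 2.2** (One objective, all small accuracies). *There is an absolute constant $\sigma_0>0$ with the following property. Let $0<\omega\le\sigma\le\sigma_0$. There are a piecewise quadratic function on $\mathbb R^3$, satisfying Assumption 1 with $\delta=4\sigma$ and $\kappa=4/\omega^2$, and i.i.d. nondegenerate Gaussian noise, such that for all $R>0$ and all $\epsilon\le c\min\{1,\omega^4R^2\}$:*

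1. *SHB and ASG, tuned as in Table 1, have sample complexity at most $C\Lambda/(\omega^2\epsilon)$.*
2. *$N_{\rm SGD}\ge c\,\sigma^2\Lambda/(\omega^4\epsilon)$.*
3. *Averaged SGD with any stepsize $\alpha\le1/5$ has sample complexity at least $c\,\sigma^2/(\omega^4\epsilon)$.*

Averaged SGD outputs $\sum_{k\le n}\pi_{n,k}x_k$, for any deterministic convex weights such that $\pi_{n,k}\to0$ for each fixed $k$. This includes Polyak–Ruppert and tail averaging. The gradient of the objective is 5-Lipschitz, so $\alpha\le1/5$ is the usual stepsize range.

**Remark 2.** Parts 1 and 2 give a speed-up of at least $c\,\delta^2\kappa$, with no logarithmic loss. The objective is a quadratic plus four squared hinge losses, and the noise covariance is within constant factors of the Hessian. For any given $\epsilon$, the objective can also be taken to be $C^\infty$.

**Theorem 2.3** (Large deviations from a quadratic). *There is an absolute constant $\omega_1>0$ with the following property. Let $0<\omega\le\omega_1$, $0<\nu\le1/2$ and $\epsilon\le c\min\{1,\omega^4R^2\}$. Put $D_5=\operatorname{diag}(1,4,\omega^2,1,\omega^2)$. There are a $C^\infty$ function on $\mathbb R^5$ with $\nu D_5\preceq\nabla^2f\preceq4D_5$, and i.i.d. Gaussian noise with $D_5/8\preceq\Sigma\preceq2D_5$, such that:*

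1. *SHB and ASG, tuned as in Table 1, have sample complexity at most $C\Lambda/(\omega^2\epsilon)$.*
2. *$N_{\rm SGD}\ge c/(\nu^2\omega^4\epsilon)$.*

**Corollary 2.4** (Largest speed-up). *Let $\delta\ge0$, $\kappa\ge1$ and $R^2/\epsilon\ge C\kappa^2$. The supremum of the speed-up over all problems satisfying Assumptions 1–3 lies between*

$$c\,(1+\delta^2\kappa)/\Lambda\qquad\text{and}\qquad C\,(1+\delta^2\kappa)\,\Lambda .$$

*In particular, over smooth strongly convex functions with condition number at most $Q$, it is $\tilde\Theta(Q^2)$.*

**Remark 3.** Take $\omega=\omega_1$ in Theorem 2.3. The noise covariance then has bounded condition number. SGD needs order $K/(\mu^2\epsilon)$ samples, which is its worst case over the class up to a logarithm. Momentum needs only $\tilde O(K/(L^2\epsilon))$, as if the problem were perfectly conditioned. Unlike in Theorem 2.2, the objective here depends on $\epsilon$.

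## 3 Proof Outline

This section derives the main results from seven lemmas, which are proved in Appendices B–E. Throughout, $x^*=0$ and $f(0)=0$.

### 3.1 Proof Outline for Theorem 2.1

Suppose Assumptions 1–3 hold, and fix parameters with $N=N(\alpha,\beta,\eta)<\infty$. The recursion is nonlinear, so we use moment identities in place of a spectral analysis. The first lemma says that a small stationary error forces small steps.

**Lemma 1.** *We have $\eta<1$. The effective stepsize $\bar\alpha=\alpha/(1-\eta)$ satisfies $\bar\alpha K\le24L\epsilon$ and $\bar\alpha L\le1/2$. Moreover,*

$$\frac{\operatorname{tr}(A^{-1}\Sigma)}{\mu\epsilon}\le18\,(1+\delta\sqrt\kappa)^{3/2}\Big(\frac1{\bar\alpha\mu}+\frac1{\sqrt{\alpha\mu}}\Big).$$

Small steps in turn force slow travel along the flattest direction of $A$.

**Lemma 2.** *We have $N\ge1/(16(1+\delta)\bar\alpha\mu)$. If $\delta\le1$, then also $N\ge c/\sqrt{\alpha\mu}$.*

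For SGD, we bound the linear fluctuation and the effect of the perturbation separately.

**Lemma 3.** *With $S=\operatorname{tr}(A^{-1}\Sigma)+\min\{\delta,1\}^2K/\mu$, we have $N_{\rm SGD}\le C\Lambda S/(\mu\epsilon)$.*

Lemmas 1 and 2 give

$$\frac K{\mu^2\epsilon}\le\frac{24(1+\delta)\kappa}{\bar\alpha\mu}\le384(1+\delta)^2\kappa N.$$

If $\delta>1$, then $S\le2K/\mu$, so $S/(\mu\epsilon)\le C\delta^2\kappa N$. If $\delta\le1$, the remaining parts of the two lemmas give

$$\frac S{\mu\epsilon}\le C\big[(1+\delta\sqrt\kappa)^{3/2}+\delta^2\kappa\big]N\le C(1+\delta^2\kappa)N.$$

Lemma 3 now proves Theorem 2.1. ∎

### 3.2 Proof Outline for Theorem 2.2

Write $x=(u,y)$ with $u=(u^{(1)},u^{(2)})$, and let $v=\omega y$ and $D=\operatorname{diag}(1,4)$. Consider the vertices of a regular tetrahedron:

$$a_1=(1,1,1),\quad a_2=(-1,-1,1),\quad a_3=(1,-1,-1),\quad a_4=(-1,1,-1).$$

For a smoothing parameter $\iota\in[0,\omega\epsilon]$, let $P(t)=\int_0^t\sqrt{s^2+\iota^2}\,ds$ and define

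$$\psi(u,v)=\frac14\sum_{j=1}^4P\big(a_j^T(u,v)\big),\qquad F_1(u,v)=\tfrac12\big(|u|_D^2+v^2\big)+\sigma\psi(u,v).$$

The objective is $f_1(u,y)=F_1(u,\omega y)$. It is $C^\infty$ when $\iota>0$. When $\iota=0$, we have $P(t)=t_+^2-t^2/2$, so $f_1$ is piecewise quadratic and does not depend on $\epsilon$. The noise $M=(M^u,M^y)$ is i.i.d. Gaussian with covariance

$$\Sigma_1=\begin{pmatrix}1&1/2&0\\1/2&1&0\\0&0&\omega^2\end{pmatrix}.$$

Since $P'$ is 1-Lipschitz and $\sum_ja_ja_j^T=4I$, the gradient $\nabla\psi$ is 1-Lipschitz. Hence Assumption 1 holds with $A=(1-\sigma)\operatorname{diag}(1,4,\omega^2)$ and $\delta=4\sigma$.

Since $P'$ is even, $\nabla\psi(0,v)=0$ and $\nabla_u\psi(u,0)=0$. Evaluating $\partial_v\psi(u,0)$ and using the Lipschitz bound gives

$$|\nabla_u\psi|\le|v|,\qquad|\partial_v\psi|\le|u|,\qquad|\partial_v\psi-G(u)|\le|v|+\iota,\tag{2}$$

where $G$ is the 1-Lipschitz function

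$$G(u)=\tfrac12\big(|u^{(1)}+u^{(2)}|-|u^{(1)}-u^{(2)}|\big).$$

Thus the steep coordinates push the flat coordinate with a force close to $-\sigma G(u)$. Under SGD the two steep coordinates are positively correlated, so this force has a nonzero mean.

**Lemma 4.** *Let $\omega\le\sigma\le1/200$ and $\alpha\le1/5$. From any starting point, SGD on $f_1$ satisfies*

$$\limsup_{n\to\infty}\mathbb Ey_n\le-\frac\sigma\omega\Big(\frac{\sqrt\alpha}{20}-\iota\Big).$$

*From $x_0=(0,0,R)$, it satisfies $\mathbb Ey_n\ge(1-\alpha\omega^2)^nR-\sqrt{6\alpha}/\omega$ for all $n$.*

With momentum close to 1, the steep coordinates instead oscillate, with frequencies in the ratio $1:2$. Half a period of the first coordinate changes the sign of $u^{(1)}$ and restores $u^{(2)}$. It therefore changes the sign of $G$. The next lemma rests on this cancellation. It uses the parameters

$$\alpha=(\theta\omega)^2,\qquad\eta=(1-\theta\omega^2)^2,\qquad\beta\in[0,1],\qquad0<\theta\le\min\{\theta_0,\omega^4R^2\},\tag{3}$$

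where $\theta_0$ is a small absolute constant.

**Lemma 5.** *There is an absolute $\sigma_0\in(0,1/200]$ such that the following holds. If $\omega\le\sigma\le\sigma_0$ and $\iota\le\omega\sqrt\theta$, then iteration (1) on $f_1$, with parameters (3) and $|x_0|\le R$, satisfies*

$$\mathbb E|x_n|^2\le C\theta\qquad\text{for all }n\ge\frac C{\theta\omega^2}\log\frac{R^2}\theta.\tag{4}$$

Take $\theta=c_*\epsilon$, with $c_*$ small enough that $C\theta\le\epsilon/2$ both here and in Lemma 6 below. If $\epsilon\le c_*$, then $\iota\le\omega\sqrt\theta$. This proves Part 1.

For Parts 2 and 3, fix a stepsize with finite sample complexity $N$. For the last iterate, Lemma 1 gives $\alpha\le C\epsilon\le1/5$. For averaged SGD this bound is assumed. In either case, the mean of the output's last coordinate is eventually at least $-\sqrt\epsilon$, and its limit superior is at most that of $\mathbb Ey_n$. Since $\sigma\iota/\omega\le\sqrt\epsilon$, Lemma 4 yields

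$$\alpha\le1600\,\omega^2\epsilon/\sigma^2.\tag{5}$$

Starting from $(0,0,R)$, we then have $\mathbb Ey_n\ge(1-\alpha\omega^2)^nR-100\sqrt\epsilon/\omega$. For the last iterate, this gives

$$(1-\alpha\omega^2)^N\le\frac{101\sqrt\epsilon}{\omega R}\le\Big(\frac\epsilon{R^2}\Big)^{1/4},$$

so $N\ge\Lambda/(8\alpha\omega^2)$. For averaged SGD, $\mathbb Ey_k\ge R/2>\sqrt\epsilon$ for all $k\le1/(4\alpha\omega^2)$, so $N\ge1/(4\alpha\omega^2)$. Substituting (5) proves Parts 2 and 3. ∎

### 3.3 Proof Outline for Theorem 2.3

The function $f_1$ forces SGD to use a small stepsize. We add a second block containing a narrow, flat valley. An iterate with small fluctuations is confined to the valley, while the momentum iterate spends little time there.

Let $q(s)=1/(1+s^2/100)$. Fix a $C^\infty$ function $H$ with $H(t)=t^2/2$ on $[-1,1]$, $|H|\le2$, $|H'|\le2$ and $|H''|\le1$. For $\ell>0$, define

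$$\phi(s,t)=\tfrac12(s^2+t^2)-q(s)H(t)-\tfrac12q(s)(1-q(s))\sin t,$$

$$F_2(u,v)=(1-\nu)\ell^2\phi(u/\ell,v/\ell)+\tfrac\nu2(u^2+v^2),\qquad f_2(u,y)=F_2(u,\omega y).$$

In this block $u$ is a scalar, and the noise is i.i.d. Gaussian with covariance $\operatorname{diag}(1,\omega^2)$. Appendix D.1 checks that $0\preceq\nabla^2\phi\preceq4I$ and that $\phi$ is minimized at 0.

**Lemma 6.** *If $\omega\le\sigma_0$ and $\ell\le\omega^{5/6}\sqrt\theta$, then iteration (1) on $f_2$, with parameters (3) and $|x_0|\le R$, satisfies (4).*

**Lemma 7.** *There is an absolute constant $B$ such that the following holds for $\ell=B\omega\sqrt\epsilon$, $\epsilon\le\min\{1,\omega^4R^2\}$, $0<\nu\le1/2$ and $\omega$ below an absolute constant. If $\alpha\le1600\,\omega^2\epsilon/\sigma_0^2$, then SGD on $f_2$ has sample complexity at least $c/(\nu^2\omega^4\epsilon)$.*

Let $f$ be the sum of $f_1$ and $f_2$ in separate variables, with independent noises. Take $\sigma=\sigma_0$, $\iota=\omega\epsilon$ and $\ell=B\omega\sqrt\epsilon$. Then $\nu D_5\preceq\nabla^2f\preceq4D_5$. Iteration (1) acts on the two blocks separately, and their squared errors add.

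Choose $\omega_1\le\sigma_0$ small enough for Lemma 7, and such that $B\omega_1^{1/6}\le\sqrt{c_*}$. Lemmas 5 and 6 then apply with $\theta=c_*\epsilon$ and give Part 1. Any SGD stepsize with finite sample complexity satisfies (5), because of the first block. Lemma 7 gives Part 2. ∎

### 3.4 Proof of Corollary 2.4

The upper bound is Theorem 2.1. The lower bound is trivial when $\delta^2\kappa$ is below an absolute constant, so suppose it is large.

Replacing $f(x)$ by $s^2f(x/s)$ and $M_n$ by $sM_n$ turns $(R,\epsilon)$ into $(sR,s^2\epsilon)$. We may therefore take $\epsilon$ as small as needed while keeping $R^2/\epsilon$ fixed. This ensures Assumption 3 in each of the following cases.

- If $\delta\le7$, use Theorem 2.2 with $\omega=2/\sqrt\kappa$ and $\sigma=\sigma_0\delta/7$.
- If $\delta>7$ and $2/\sqrt\kappa\le\omega_1$, use Theorem 2.3 with $\omega=2/\sqrt\kappa$, $\nu=4/(1+\delta)$ and $A=\nu D_5$.
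- Otherwise $\kappa$ is bounded. Use Theorem 2.3 with $\omega=\omega_1$, $\nu=16/((1+\delta)\omega_1^2)$ and $A=\nu\omega_1^2I$.

The requirements $\omega\le\sigma$ in the first case and $\nu\le1/2$ in the last hold because $\delta^2\kappa$ is large. In each case the speed-up is at least $c\,\delta^2\kappa/\Lambda$. ∎

## 4 Concluding Remarks

For small target accuracies, the largest advantage of constant-parameter momentum over SGD is $\tilde\Theta(1+\delta^2\kappa)$. The absence of an advantage on quadratics is thus fragile in ill-conditioned problems: a relative change in curvature well above $\kappa^{-1/2}$ can destroy it. Momentum can remove a bias that iterate averaging leaves intact.

The upper and lower bounds differ by logarithmic factors, and we have not optimized the constants. Our examples are constructed, and they use anisotropic noise and a momentum parameter that tends to 1 as $\epsilon\to0$. We make no claim about how often such gains occur in practice, or about SGD with decreasing stepsizes.

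---

# Appendix

## A Comparison with recent works

### A.1 Comparison with Ganesh et al. (2021)

Their lower bound involves the smallest eigenvalue of the noise covariance, and their upper bound involves its trace. They allow the covariance to vary. We keep it fixed, which lets Theorem 2.1 hold with no dependence on the dimension or on the conditioning of $\Sigma$. All our examples satisfy both of their noise assumptions. By Theorem 2.1 with $\delta=0$, the same noise gives at most a logarithmic speed-up on any quadratic. The separations therefore require the nonlinearity.

### A.2 Comparison with the equivalence results

Yuan et al. (2016) keep $\eta$ away from 1. The last-iterate limit theorem of Lee et al. (2026) fixes $\eta$ and assumes a Hessian at the minimizer. Wang et al. (2024) bound the weak distance between momentum and rescaled SGD by $O(\sqrt{\bar\alpha/(1-\eta)})$. They point out that the approximation fails when $1-\eta$ is of order $\bar\alpha$. In Table 1, $\bar\alpha/(1-\eta)$ is of order $\omega^{-2}$, so our separations do not conflict with these results.

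### A.3 Comparison with work on bias, and sources of techniques

Dieuleveut et al. (2020) show that constant-stepsize SGD has a bias of order $\alpha$ on sufficiently smooth objectives. Zhang et al. (2024) show that the bias can be of order $\sqrt\alpha$ when the drift is not differentiable at the solution. Lemma 4 is an explicit instance of the latter effect. Liu et al. (2020) derive the stationary covariance equation of momentum on quadratics, allowing noise that does not commute with the Hessian. Cowsik et al. (2022) study how momentum affects noise-induced drift along a manifold of minimizers.

The auxiliary sequence in Lemma 2 follows Ghadimi et al. (2015) and Sebbouh et al. (2020). The Lyapunov function in Lemma 8 is the standard one for Langevin dynamics (Mattingly et al., 2002). Lemma 5 uses a corrector, as in the perturbed test function method (Kushner, 1984). Our two correctors are convex, so their second-order terms have a sign, as in Tanaka's formula, and need not be estimated.

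## B Proof of Theorem 2.1

Write $d_n=x_n-x_{n-1}$, $g_n=\nabla f(\hat x_n)$ and $\gamma=1-\eta$. Then

$$d_{n+1}-\eta d_n=-\alpha g_n+\alpha M_{n+1}.\tag{6}$$

By Assumption 1, $\nabla f$ is $L$-Lipschitz, and $r(x)=\nabla f(x)-Ax$ satisfies $|r(x)|_{A^{-1}}\le\delta|x|_A$.

For random variables $Z_n$ with bounded expectations, let $\langle Z_n\rangle$ be a fixed Banach limit of $(\mathbb EZ_n)$. This functional is linear, positive and shift invariant, and it lies between the limit inferior and the limit superior. It satisfies the Cauchy–Schwarz inequality.

**Proof of Lemma 1.** Since $N<\infty$, all second moments are bounded, $\langle|x_n|^2\rangle\le\epsilon$, and $\langle|\hat x_n|^2\rangle\le9\epsilon$. For symmetric $W\succ0$, let $V_W=\langle|d_n|_W^2\rangle$.

Shift invariance gives $\langle x_n^TWd_{n+1}\rangle=-V_W/2$ and $\langle x_n^TWd_n\rangle=V_W/2$. Taking the inner product of (6) with $Wx_n$ therefore yields

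$$V_W\le(1+\eta)V_W=2\alpha\langle x_n^TWg_n\rangle.\tag{7}$$

Next take the inner product of (6) with $W(d_{n+1}+d_n)$. The left side averages to $\gamma(V_W+\langle d_{n+1}^TWd_n\rangle)\le2\gamma V_W$. The noise term has expectation $\alpha^2\operatorname{tr}(W\Sigma)$. Hence

$$\alpha^2\operatorname{tr}(W\Sigma)\le2\gamma V_W+\alpha\langle g_n^TW(d_{n+1}+d_n)\rangle.\tag{8}$$

*Case $W=I$.* By (7), $V_I\le6\alpha L\epsilon$. Convexity and smoothness give

$$\nabla f(x_n)^T(d_{n+1}+d_n)\le f(x_{n+1})-f(x_{n-1})+\tfrac L2|d_n|^2.$$

Also $|g_n-\nabla f(x_n)|\le L|d_n|$. The last average in (8) is thus at most $\frac52LV_I$, and

$$\alpha K\le12\gamma L\epsilon+15\alpha L^2\epsilon.$$

By Assumption 3, the last term is at most $\alpha K/2$. So $\gamma>0$ and $\bar\alpha K\le24L\epsilon$. Using Assumption 3 again gives $\bar\alpha L\le1/2$.

*Case $W=A^{-1}$.* Put $s=\delta\sqrt\kappa$. Then $|r(x)|_W\le s\sqrt\mu\,|x|$ and $|Wr(x)|\le s|x|$. By (7), $V_W\le6\alpha\epsilon(1+s)$.

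In (8), write $g_n=Ax_n+\eta\beta Ad_n+r(\hat x_n)$. The first term contributes $\langle x_n^T(x_{n+1}-x_{n-1})\rangle=0$ to the average. The second contributes at most $2V_I\le2LV_W$, and the third at most $6s\sqrt{\mu\epsilon V_W}$. Since $\alpha L\le\gamma/2$,

$$\alpha^2\operatorname{tr}(A^{-1}\Sigma)\le3\gamma V_W+6\alpha s\sqrt{\mu\epsilon V_W}\le18\,\alpha\epsilon(1+s)^{3/2}\big(\gamma+\sqrt{\alpha\mu}\big).$$

Divide by $\alpha^2\mu\epsilon$. ∎

**Proof of Lemma 2.** Let $e$ be a unit vector with $Ae=\mu e$, and start from $x_0=Re$. Put $F_0=(1+\delta)\mu R^2$. Then $f(x_0)\le F_0/2$. Lemma 1 and Assumption 3 give $\bar\alpha K\le6F_0$.

Let $z_n=x_n+(\eta/\gamma)d_n$. By (6), $z_{n+1}=z_n-\bar\alpha g_n+\bar\alpha M_{n+1}$. Also $z_n=\hat x_n+\tau d_n$, where $\tau=\eta/\gamma-\eta\beta\in[\eta^2/\gamma,1/\gamma]$. Convexity gives $g_n^Td_n\ge\nabla f(x_n)^Td_n\ge f(x_n)-f(x_{n-1})$. Hence

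$$g_n^T(z_n-x_0)\ge f(\hat x_n)-f(x_0)+\tau\big(f(x_n)-f(x_{n-1})\big).$$

Moreover, $\bar\alpha|g_n|^2\le2\bar\alpha Lf(\hat x_n)\le f(\hat x_n)$. Expanding $\mathbb E|z_{k+1}-x_0|^2$ and summing over $0\le k<n$ gives

$$\sum_{k<n}\mathbb Ef(\hat x_k)+2\tau\,\mathbb Ef(x_{n-1})\le2\tau f(x_0)+n\big(2f(x_0)+\bar\alpha K\big)\le(\tau+7n)F_0.\tag{9}$$

Along $e$, the nonnegative function $f$ has curvature at most $(1+\delta)\mu$. Thus $(e^Tg_k)^2\le2(1+\delta)\mu f(\hat x_k)$. We also have $|\mathbb Ee^Tx_N|\le\sqrt\epsilon\le R/2$, and in particular $N\ge1$. Unrolling (6) now gives

$$\frac R2\le\alpha\min\{N,1/\gamma\}\sum_{k<N}\sqrt{2(1+\delta)\mu\,\mathbb Ef(\hat x_k)}.\tag{10}$$

Extend the sum to $k<n$, where $n=\max\{N,\lceil1/\gamma\rceil\}$. By (9) and Cauchy–Schwarz, it is at most $4n(1+\delta)\mu R$. Since $n\min\{N,1/\gamma\}\le2N/\gamma$, the first claim follows.

Now let $\delta\le1$. If $N\ge1/(2\gamma)$, the first claim gives $N^2\ge1/(64\alpha\mu)$. Otherwise $\gamma<1/2$ and $\tau\ge1/(4\gamma)\ge N/2$. Then (9) gives $\mathbb Ef(x_k)\le8F_0$ for $-1\le k<N$. Since $\frac12|x|_A^2\le f(x)\le|x|_A^2$, it follows that $\mathbb Ef(\hat x_k)\le CF_0$ for $k<N$. So (10) yields $R/2\le C\alpha\mu N^2R$. ∎

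**Proof of Lemma 3.** We claim that SGD with $\alpha L\le1/4$ satisfies

$$\mathbb E|x_n|^2\le2(1-\alpha\mu)^nR^2+6\alpha S.\tag{11}$$

For $\delta>1$, this follows from $\mathbb E|x_{n+1}|^2\le(1-\alpha\mu)\mathbb E|x_n|^2+\alpha^2K$.

For $\delta\le1$, let $w_0=0$ and $w_{n+1}=(I-\alpha A)w_n+\alpha M_{n+1}$. Computing in an eigenbasis of $A$ gives $\mathbb E|w_n|^2\le\alpha\operatorname{tr}(A^{-1}\Sigma)$ and $\mathbb E|w_n|_A^2\le\alpha K$.

Put $e_n=x_n-w_n$ and $\Delta_n=\nabla f(x_n)-\nabla f(w_n)$. Then $e_{n+1}=e_n-\alpha\Delta_n-\alpha r(w_n)$. We have $e_n^T\Delta_n\ge|e_n|_A^2$, $|\Delta_n|^2\le Le_n^T\Delta_n$ and $|r(w_n)|^2\le L\delta^2|w_n|_A^2$. Therefore

$$\begin{aligned}|e_{n+1}|^2&\le|e_n|^2-\tfrac32\alpha|e_n|_A^2+2\alpha\delta|e_n|_A|w_n|_A+\tfrac12\alpha\delta^2|w_n|_A^2\\&\le(1-\alpha\mu)|e_n|^2+3\alpha\delta^2|w_n|_A^2.\end{aligned}$$

So $\mathbb E|e_n|^2\le(1-\alpha\mu)^nR^2+3\alpha\delta^2K/\mu$, which proves (11).

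Take $\alpha=\epsilon/(12S)$. Since $S\ge K/L$, Assumption 3 gives $\alpha L\le1/4$. The right side of (11) is at most $\epsilon$ once $n\ge(\alpha\mu)^{-1}\log(4R^2/\epsilon)$. ∎

## C Proof of Theorem 2.2

**Proof of Lemma 4.** The SGD recursion is

$$u_{n+1}=(I-\alpha D)u_n-\alpha\sigma\nabla_u\psi(u_n,v_n)+\alpha M^u_{n+1},$$

$$v_{n+1}=(1-\alpha\omega^2)v_n-\alpha\omega^2\sigma\,\partial_v\psi(u_n,v_n)+\alpha\omega M^y_{n+1}.\tag{12}$$

The map $x\mapsto x-\alpha\nabla f_1(x)$ is $(1-\alpha\omega^2/2)$-Lipschitz, and $K\le3$. The mean squared distance between $x_n$ and the noiseless trajectory is therefore at most $6\alpha/\omega^2$. In particular, second moments are bounded. From $x_0=(0,0,R)$, the noiseless trajectory is $(1-\alpha\omega^2)^nx_0$, because $\nabla\psi(0,v)=0$. This proves the second claim.

Let $w_0=0$ and $w_{n+1}=(I-\alpha D)w_n+\alpha M^u_{n+1}$. This centered Gaussian process has limiting covariance entries

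$$\Gamma_{11}=\frac\alpha{2-\alpha},\qquad\Gamma_{22}=\frac\alpha{8-16\alpha},\qquad\Gamma_{12}=\frac\alpha{10-8\alpha}.$$

With $V=\Gamma_{11}+\Gamma_{22}\le\alpha$,

$$\lim_n\mathbb EG(w_n)=\frac{\sqrt{V+2\Gamma_{12}}-\sqrt{V-2\Gamma_{12}}}{\sqrt{2\pi}}\ge\frac{2\Gamma_{12}}{\sqrt{2\pi V}}\ge\frac{\sqrt\alpha}{13}.$$

Let $\bar v=\limsup_n\|v_n\|$. By (2), $\limsup_n\|u_n-w_n\|\le\sigma\bar v$. Unrolling (12) and using $|\partial_v\psi|\le|u|$ gives $\bar v\le\sigma(\sqrt\alpha+\sigma\bar v)+\omega\sqrt\alpha$. Hence $\bar v\le3\sigma\sqrt\alpha$. By (2) again,

$$\liminf_n\mathbb E\,\partial_v\psi(u_n,v_n)\ge\frac{\sqrt\alpha}{13}-(1+\sigma)\bar v-\iota\ge\frac{\sqrt\alpha}{20}-\iota.$$

Taking expectations in (12) proves the first claim. ∎

For the momentum iteration with parameters (3), set

$$h=\theta\omega,\qquad b=\theta\omega^2,\qquad p_n=\frac{x_n-x_{n-1}}h,\qquad k_m=b^2m(1-b)^{m-1}\quad(m\ge1).$$

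We use the identities $\alpha=h^2=b\theta$, $b/h=\omega$ and $\sqrt b=\omega\sqrt\theta$ repeatedly. The following lemma serves for both $f_1$ and $f_2$.

**Lemma 8.** *Let $\omega\le1/2$. Let $f(u,y)=F(u,\omega y)$ be convex, with 5-Lipschitz gradient and minimum $f(0)=0$. Suppose $F(u,v)\ge\frac14(|u|^2+v^2)-3\theta$. Let Assumption 2 hold with $K\le3$ and $\mathbb E(M^y_n)^2=\omega^2$. Run (1) with parameters (3) from $|x_0|\le R$, and put $\xi_n=v_n-\partial_vF(\hat u_n,\hat v_n)$.*

*There is an integer $n_1\in[1/b,\ Cb^{-1}\log(R^2/\theta)]$ such that, with $E_n=e^{-b(n-n_1)/2}+\omega$, the following hold for $n\ge n_1$.*

*(a) $\|u_n\|+\|v_n\|+\|p_n\|\le C\sqrt\theta$.*

*(b) $\|v_n\|\le C\sqrt\theta\,E_n+\big\|\sum_{j=n_1}^{n-1}k_{n-j}\xi_j\big\|$.*

*(c) The sequence $(k_m)$ is nonnegative and unimodal, $\sum_mk_m=1$, $\max_mk_m\le b$, and $\sum_{j=n_1}^{n-1}k_{n-j}E_j\le15E_n$.*

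*Proof.* See Appendix E. ∎

**Proof of Lemma 5.** Lemma 8 applies to $f_1$. All sums over $j$ below run from $n_1$ to $n-1$. Since $|\hat x_j-x_j|\le h|p_j|$, inequality (2) gives

$$\|\xi_j+\sigma G(u_j)\|\le\sigma\|v_j\|+\iota+2h\|p_j\|\le\sigma\|v_j\|+C\omega\sqrt\theta.\tag{13}$$

It remains to bound $\sum_jk_{n-j}G(u_j)$.

*Step 1: the steep coordinates follow a periodic flow.* Let $z_j=(u_j,p_j^u)\in\mathbb R^4$, and define the linear map $J(u,p)=(p,-Du)$. The recursion reads

$$p^u_{j+1}=\eta p_j^u-hD\hat u_j-h\sigma\nabla_u\psi(\hat u_j,\hat v_j)+hM^u_{j+1},\qquad u_{j+1}=u_j+hp^u_{j+1}.$$

Use (2), Lemma 8(a), $1-\eta\le2b$, $h^2\le b$ and $e^{hJ}=I+hJ+O(h^2)$. With $\zeta_{j+1}=(h^2M^u_{j+1},hM^u_{j+1})$, we obtain

$$z_{j+1}=e^{hJ}z_j+\zeta_{j+1}+r_j,\qquad\|r_j\|\le C\big(b\sqrt\theta+h\|v_j\|\big).\tag{14}$$

*Step 2: two convex correctors.* The flow $e^{tJ}$ has period $2\pi$. At time $\pi$, it negates the first oscillator and fixes the second. With $\varphi(z)=\frac12|u^{(1)}+u^{(2)}|$, we thus have $G(u)=\varphi(z)-\varphi(e^{\pi J}z)$. Define

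$$\Psi_+(z)=\int_\pi^{2\pi}\varphi(e^{tJ}z)\,dt,\qquad\Psi_-(z)=\int_0^\pi\varphi(e^{tJ}z)\,dt.$$

Both functions are convex, $C$-Lipschitz and zero at the origin. Shifting the interval of integration by $h$ gives

$$\Psi_\pm(e^{hJ}z)=\Psi_\pm(z)\pm hG(u)+O(h^2|z|).$$

Let $s_j^\pm$ be the least-norm subgradient of $\Psi_\pm$ at $e^{hJ}z_j$. It is $\mathcal F_j$-measurable, and $|s_j^\pm|\le C$. Convexity and (14) give, for both signs,

$$\pm hG(u_j)\le\Psi_\pm(z_{j+1})-\Psi_\pm(z_j)-(s_j^\pm)^T\zeta_{j+1}+C|r_j|+Ch^2|z_j|.\tag{15}$$

*Step 3: summation.* Multiply (15) by $k_{n-j}\ge0$ and sum over $j$. We bound the $L^2$ norm of each part of the right side.

- By summation by parts and unimodality, the differences of $\Psi_\pm$ contribute at most $2b\sup_{j\ge n_1}\|\Psi_\pm(z_j)\|\le Cb\sqrt\theta$.
- The terms $(s_j^\pm)^T\zeta_{j+1}$ are martingale differences. They contribute at most $Ch(\sum_mk_m^2)^{1/2}\le Ch\sqrt b$.
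- The remainders contribute at most $Cb\sqrt\theta+Ch\sum_jk_{n-j}\|v_j\|$.

If $X\le Y_+$ and $-X\le Y_-$, then $\|X\|\le\|Y_+\|+\|Y_-\|$. Dividing by $h$, we conclude that

$$\Big\|\sum_jk_{n-j}G(u_j)\Big\|\le C\omega\sqrt\theta+C\sum_jk_{n-j}\|v_j\|.$$

*Step 4: closing the estimate.* Together with (13) and Lemma 8(b), this gives absolute constants $C_1,C_2$ such that

$$\|v_n\|\le C_1\sqrt\theta\,E_n+C_2\sigma\sum_jk_{n-j}\|v_j\|\qquad(n\ge n_1).$$

Choose $\sigma_0\le1/(30C_2)$. By Lemma 8(c) and induction on $n$, $\|v_n\|\le2C_1\sqrt\theta\,E_n$.

For $n\ge n_1+2b^{-1}\log(1/\omega)$, we have $E_n\le2\omega$. Hence $\|y_n\|=\|v_n\|/\omega\le C\sqrt\theta$. Lemma 8(a) bounds $\|u_n\|$. Since $\log(1/\omega)\le\log(R^2/\theta)$, this proves (4). ∎

## D Proof of Theorem 2.3

### D.1 Properties of $\phi$

To obtain $H$, take the even $C^1$ function that vanishes at 0 and has second derivative $1$ for $|t|<1.2$, $-1$ for $1.2<|t|<2.4$, and $0$ beyond. Convolve it with an even mollifier of radius $0.1$, and subtract the value at 0.

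Direct differentiation gives $|q'|\le\min\{|s|/50,\frac15\sqrt{1-q}\}$, $|q''|\le1/50$ and $|(\log q)'|\le1/10$. Consequently,

$$|\phi_{ss}-1|\le0.09,\qquad|\phi_{st}|\le\tfrac52|q'|\le\tfrac12\sqrt{1-q},\qquad\tfrac12(1-q)\le\phi_{tt}\le\tfrac{17}8.$$

The Hessian has nonnegative determinant and trace in $(0,4)$. So $0\preceq\nabla^2\phi\preceq4I$.

Also $\phi(0)=0$, $\nabla\phi(0)=0$ and $\phi\ge\frac12(s^2+t^2)-3$. Finally,

$$|\phi_s-s|\le\min\{|s|/20,\,1/2\},\qquad|\phi_t-t|\le\tfrac52q(s),\tag{16}$$

$$\phi_t=(1-q)\big(t-\tfrac12q\cos t\big)\qquad\text{for }|t|\le1.\tag{17}$$

### D.2 Proof of Lemma 6

Since $\ell^2\le\theta$, Lemma 8 applies to $f_2$. By (16),

$$|\xi_n|\le h|p_n|+\tfrac52\ell\,q(\hat u_n/\ell).\tag{18}$$

We show that $\hat u_n$ is spread over a range much wider than $\ell$. By (16),

$$u_{n+1}=u_n+\eta'(u_n-u_{n-1})-h^2u_n+h^2(M^u_{n+1}+e_n),\qquad|e_n|\le\ell/2,$$

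where $\eta'=\eta(1-\beta h^2)\in[1-3h,1]$.

Let $(\chi_j)$ solve the homogeneous recursion with $\chi_0=0$ and $\chi_1=1$. Its increments $\Delta_j=\chi_j-\chi_{j-1}$ satisfy $\Delta_{j+1}=\eta'\Delta_j-h^2\chi_j$. Put $m=\lfloor1/(8h)\rfloor$. Since $3hm+h^2m^2<1/2$, induction gives $\Delta_j\in[1/2,1]$ for $1\le j\le m$. So $\hat\chi_j=\chi_j+\eta\beta\Delta_j$ lies in $[j/2,2j]$ for these $j$.

For $n\ge n_1\ge m$, unrolling $m$ steps gives

$$\hat u_n=Y+h^2\sum_{j=1}^m\hat\chi_jM^u_{n-j+1}+h^2\sum_{j=1}^m\hat\chi_je_{n-j},$$

where $Y$ depends only on the noise up to time $n-m$. The middle term is a Gaussian variable $Z$, independent of $Y$, with variance at least $h^4m^3/12\ge ch$. The last term has absolute value at most $\ell$.

The bound on $(\log q)'$ gives $q(\hat u_n/\ell)\le2q((Y+Z)/\ell)$. The density of $Y+Z$ is at most $C/\sqrt h$, and $q^2$ is integrable. Hence $\mathbb Eq(\hat u_n/\ell)^2\le C\ell/\sqrt h$. By (18) and $\ell\le\omega^{5/6}\sqrt\theta$,

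$$\|\xi_n\|\le Ch\sqrt\theta+C\ell^{3/2}h^{-1/4}\le C\omega\sqrt\theta.$$

Lemma 8(b) now gives $\|v_n\|\le C\sqrt\theta\,E_n$. The bound (4) follows as at the end of the proof of Lemma 5. ∎

### D.3 Proof of Lemma 7

Suppose the sample complexity $N$ is finite. Put

$$s_n=u_n/\ell,\qquad t_n=v_n/\ell,\qquad T=\alpha/\ell^2,\qquad\lambda=\alpha\omega^2.$$

Then $T\le1600/(\sigma_0B)^2$, and $\mathbb Et_n^2\le B^{-2}$ for $n\ge N$. We choose $B$ large first and $\omega$ small afterwards. In particular, $T\le1$, $\ell\le1$ and $\alpha\le1/5$. Start from $s_0=0$ and $t_0=1/2$. This is allowed, since $y_0=B\sqrt\epsilon/2\le R$.

*Step 1: moments.* Let $\zeta_n,\zeta_n'$ denote the standardized Gaussian noises. By (16),

$$s_{n+1}=(1-\alpha c_n)s_n+\sqrt{\alpha T}\,\zeta_{n+1},$$

where $c_n\in[0.95,1.05]$ is $\mathcal F_n$-measurable. Since $1-3\alpha\le(1-\alpha c_n)^2\le1-\alpha$, the recursions for the second and fourth moments give

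$$\mathbb Es_n^2\le T,\qquad\mathbb Es_n^4\le9T^2,\qquad\liminf_n\mathbb Es_n^2\ge T/3.\tag{19}$$

The other coordinate satisfies

$$t_{n+1}=t_n-\lambda\Phi_n+\omega\sqrt{\lambda T}\,\zeta'_{n+1},\qquad\Phi_n=(1-\nu)\phi_t(s_n,t_n)+\nu t_n.$$

By (16), $|\Phi_n-t_n|\le5/2$. Unrolling gives $\|t_n\|\le4$, and so $\|\Phi_n\|\le7$. Since $\lambda\le T\omega^2$, we get $\mathbb E(t_{n+1}-t_n)^2\le50\lambda T\omega^2$. For any function $Z$ with $C$-Lipschitz derivative, Taylor's formula then gives

$$\Big|\mathbb EZ(t_{n+1})-\mathbb EZ(t_n)+\lambda\,\mathbb E\big[Z'(t_n)\Phi_n\big]\Big|\le C\lambda T\omega^2.\tag{20}$$

*Step 2: accuracy forces $T\le C\nu$.* Take a bounded $Z$ with $Z'(t)=(1-|t|)_+$. By (17) and $1-q=qs^2/100$, for all $(s,t)$,

$$-Z'(t)\phi_t(s,t)=\frac{s^2}{100}\,Z'(t)\,q\big(\tfrac12q\cos t-t\big)\ge\frac{s^2}{200}-Cs^2\big(|t|+s^2\big).$$

By (19) and Cauchy–Schwarz, $\langle s_n^2|t_n|\rangle\le3T/B$ and $\langle s_n^4\rangle\le CT/B^2$. Fix $B\ge6$ large enough that $\langle-Z'(t_n)\phi_t(s_n,t_n)\rangle\ge T/1000$.

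Apply the Banach limit to (20), and use $|tZ'(t)|\le1$ and $\nu\le1/2$. This gives

$$T/2000-\nu\le\langle-Z'(t_n)\Phi_n\rangle\le CT\omega^2.$$

For $\omega$ below an absolute constant, it follows that $T\le4000\nu$.

*Step 3: such a stepsize moves slowly.* Now take a fixed smooth $Z:\mathbb R\to[0,1]$, supported in $[1/4,3/4]$, with $Z(1/2)=1$. When $t_n$ lies in its support, (17) gives $|\Phi_n|\le\nu+s_n^2$. By (19), (20) and Step 2, $\mathbb EZ(t_n)$ changes by at most $C\lambda\nu$ per step.

We have $Z(t_0)=1$, whereas $\mathbb EZ(t_N)\le16\,\mathbb Et_N^2\le16/B^2\le1/2$. Therefore $N\ge c/(\lambda\nu)$. Finally, $\lambda=TB^2\omega^4\epsilon\le C\nu\omega^4\epsilon$. ∎

## E Proof of the Auxiliary Lemma

**Proof of Lemma 8.**

*(a)* The pair $(x_n,p_n)$ satisfies

$$(x_{n+1},p_{n+1})=(x_n,p_n)+h\big(p_n,\,-2\omega p_n-\nabla f(x_n)\big)+(h^2M_{n+1},hM_{n+1})+r_n,$$

where $r_n$ is $\mathcal F_n$-measurable and $|r_n|\le Ch^2(|p_n|+|\nabla f(x_n)|)$. Define

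$$U(x,p)=f(x)+\tfrac14|p|^2+\tfrac14|p+2\omega x|^2.$$

Both $f$ and $U$ are nonnegative with $C$-Lipschitz gradients. Hence $|\nabla U|^2+|\nabla f|^2+|p|^2\le CU$. The growth condition on $F$ gives $U\le C(f+|p|^2+\theta)$. The derivative of $U$ along the field $(p,-2\omega p-\nabla f)$ is

$$-\omega\big(|p|^2+x^T\nabla f(x)\big)\le-\omega\big(|p|^2+f(x)\big)\le-c\,\omega U+\omega\theta.$$

Write $U_n=U(x_n,p_n)$. Taylor's formula, together with $h\omega=b$ and $h^2=b\theta$, gives

$$\mathbb EU_{n+1}\le(1-cb+Cb\theta)\,\mathbb EU_n+Cb\theta.$$

For $\theta_0$ small enough, $\mathbb EU_n\le Ce^{-cbn/2}R^2+C\theta$. Since $|u|^2+v^2+|p|^2\le C(U+\theta)$, claim (a) holds for a suitable $n_1$ in the stated range.

*(c)* The ratio $k_{m+1}/k_m$ decreases in $m$, so the sequence is unimodal. Its sum is 1, and $k_m\le b^2\sum_{i<m}(1-b)^i\le b$. Since $(1-b)e^{b/2}\le e^{-b/2}\le1-b/3$,

$$\sum_{m\ge1}k_me^{bm/2}=\frac{b^2e^{b/2}}{(1-(1-b)e^{b/2})^2}\le15.$$

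This gives the last claim in (c).

*(b)* Put $\rho=1-b$. Multiplying the last coordinate of (1) by $\omega$ gives

$$v_{n+1}-2\rho v_n+\rho^2v_{n-1}=b^2\big(\xi_n+M^y_{n+1}/\omega\big).$$

With $m=n-n_1$, the solution is

$$v_n=\rho^m\big[v_{n_1}+m(v_{n_1}-\rho v_{n_1-1})\big]+\sum_{j=n_1}^{n-1}k_{n-j}\big(\xi_j+M^y_{j+1}/\omega\big).$$

We have $v_{n_1}-\rho v_{n_1-1}=b(v_{n_1}+\rho p^y_{n_1})$. By (a), the first term therefore has $L^2$ norm at most $C\sqrt\theta\,(1+mb)e^{-bm}\le C\sqrt\theta\,e^{-bm/2}$. By (c), the noise sum has $L^2$ norm at most $(\sum_ik_i^2)^{1/2}\le\sqrt b=\omega\sqrt\theta$. This proves (b). ∎
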